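# Clustering in One or Two Dimensions: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Xu and Yap (2024) that M-estimators are asymptotically normal in finite populations with two-way clustered sampling and assignment. One identity, applied to a power function and to a complex exponential, supplies both the law of large numbers and the central limit theorem, so no result on dependent data or on Stein's equation is quoted. The same proof covers one-way clustering, needs $2+\delta$ moments of the score instead of four, and shows that one condition on cluster sizes is redundant.

**Keywords**: *M-estimation; Two-way clustering; Design-based inference; Local dependence; Characteristic functions*

**JEL classification**: *C13, C21*

## 1 Introduction

Clustered standard errors are routine in applied economics. Xu and Yap (2024), henceforth XY, found them in 70% of 133 empirical articles from two recent years of the *American Economic Review*. To explain when the practice is warranted, they study a finite population in which all randomness comes from sampling and assignment. Their main result, Theorem 2.3, is that M-estimators are asymptotically normal when this randomness is clustered along two dimensions, even if clusters are heterogeneous and grow without bound. In this paper, we prove that theorem from first principles.

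The existing proof has two layers. The M-estimation layer takes uniform convergence and consistency from Newey (1991), Jenish and Prucha (2009), and Gallant and White (1988). The probabilistic layer is the central limit theorem (CLT) of Yap (2023), itself proved in seven lemmas. These use bounds on the solution of Stein's equation, a second-order Taylor expansion, and a fourth-moment estimate for the variance of a quadratic form. One-way clustering, where fewer moments are assumed, has a separate proof based on Hansen and Lee (2019).

We work from one observation: a centered summand is independent of what is left of the sum once the units sharing a cluster with it are removed. Tested against $|x|^\delta\operatorname{sgn}(x)$, this gives a law of large numbers in one line. Tested against a complex exponential, it writes the derivative of the characteristic function exactly as a sum over pairs of units that share a cluster. A single comparison then shows that each term nearly factorizes. The only outside inputs are textbook facts such as Hölder's inequality, Slutsky's lemma, and Lévy's continuity theorem.

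The shortest route we know from existing pieces would replace Yap's CLT by the argument of Barbour, Karoński, and Ruciński (1989). Vershynin (n.d.) gives a compact version, which still relies on Stein's equation. Eichelsbacher and Rednoß (2023, Lemma 3.3) give a version for characteristic functions, which is the closest precedent for ours. Both expand to second order and bound the Taylor remainder separately from the errors due to dependence, using third moments. We stop at first order, where no separate Taylor remainder arises. As a result, $2+\delta$ moments suffice without truncation, and the one-way and two-way theorems share one proof.

This paper draws on three strands of literature. The first is design-based inference (Abadie, Athey, Imbens, and Wooldridge, 2020, 2023; Ding, Lei, Zhang, and Zhou, 2026). The model and the theorems treated here are due to XY. The second is multiway clustering (Cameron, Gelbach, and Miller, 2011; Davezies, D'Haultfœuille, and Guyonvarch, 2018). From Yap (2023) we take the idea of counting dependent pairs, which matters because bounds in terms of the largest neighborhood alone, such as Theorem 3.6 of Ross (2011), need not vanish for unbalanced clusters. The third is normal approximation under local dependence. Removing a neighborhood goes back to Stein (1972), and the differential equation for the characteristic function to Tikhomirov (1980); see also Bolthausen (1982). Removing a second neighborhood is the device of Barbour et al. (1989), and exact first-order expansions appear in Chen and Shao (2004). Our law of large numbers is an inequality of von Bahr and Esseen (1965) type, proved in the spirit of Barbour, Ross, and Wen (2018). We claim none of these devices as new. Our contribution is to combine them into a shorter complete proof.

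## 2 Asymptotic Normality of M-estimators

### 2.1 Setup

A population of $M$ units is partitioned in two ways. Unit $i$ lies in cluster $g(i)$ of the first partition and cluster $h(i)$ of the second, and the cluster sizes are $M^G_g$ and $M^H_h$. Limits are taken as $M\to\infty$, and we suppress the index $M$.

Unit $i$ has a random assignment $X_i$ and a sampling indicator $R_i$. Potential outcomes and attributes are fixed, so $W_i=(X_i,Y_i)$, where $Y_i$ is the outcome, is a nonrandom function of $X_i$. The sample size is $N=\sum_iR_i$. Write $q_i(\theta)=q_i(W_i,\theta)$ for the loss of unit $i$ at $\theta\in\Theta\subset\mathbb R^k$, and $m_i(\theta)=\nabla q_i(\theta)$ for its score. The estimand $\theta^*$ minimizes
$$Q(\theta)=\frac1M\sum_i\mathbb E\,q_i(\theta)$$
over $\Theta$. The estimator $\hat\theta$ is any measurable minimizer of $\sum_iR_iq_i(\theta)$ over $\Theta$.

Call two sets of units *separated* if no cluster of either partition meets both.

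**Assumption 1.** $R_i=R^G_{g(i)}R^H_{h(i)}R^U_i$, where all the $R^G_g$, $R^H_h$, $R^U_i$ are independent Bernoulli variables. Their success probabilities $\rho_G$, $\rho_H$, $\rho_U$ have positive limits. We write $\rho=\rho_G\rho_H\rho_U$.

**Assumption 2.** If $I$ and $J$ are separated, then $(X_i)_{i\in I}$ is independent of $(X_j)_{j\in J}$.

**Assumption 3.** $(X_1,\dots,X_M)$ is independent of $(R_1,\dots,R_M)$.

Separated sets use disjoint Bernoulli draws. Their two blocks of sampling indicators and two blocks of assignments are therefore mutually independent, so
$$(R_i,W_i)_{i\in I}\ \text{ is independent of }\ (R_j,W_j)_{j\in J}\quad\text{for separated } I,J. \tag{1}$$

### 2.2 Asymptotic Distribution

Define
$$L=\frac1M\sum_i\mathbb E\,\nabla m_i(\theta^*),\qquad \Omega=\mathbb V\Big[\frac1{\sqrt{M\rho}}\sum_iR_im_i(\theta^*)\Big],\qquad V=L^{-1}\Omega L^{-1}.$$
XY denote $\Omega$ and $V$ by $V_{\Delta TWM}$ and $V_{TWM}$, or by $V_{\Delta M}$ and $V_M$ in the one-way case. The regularity conditions are collected in Appendix A.

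#### 2.2.1 One-way Clustering

Suppose first that the two partitions coincide and $\rho_H=1$. The following is Theorem 2.1(1) of XY.

**Theorem 2.1.** *Let Assumptions 1–3 and A.1 hold. Suppose that $\sum_g(M^G_g)^2=O(M)$, that $\max_g(M^G_g)^2=o(M)$, and that $\lambda_{\min}(\Omega)$ is bounded away from zero. Then $V^{-1/2}\sqrt N(\hat\theta-\theta^*)\xrightarrow{d}\mathrm N(0,I_k)$.*

#### 2.2.2 Two-way Clustering

Now let the partitions be arbitrary. Cluster sizes are measured against $\lambda=M\lambda_{\min}(\Omega)$, which permits convergence more slowly than $N^{-1/2}$.

**Assumption 4.** $\lambda>0$, and
$$\max_g(M^G_g)^2+\max_h(M^H_h)^2=o(\lambda),\qquad \sum_g(M^G_g)^2+\sum_h(M^H_h)^2=O(\lambda).$$

**Theorem 2.2 (main theorem).** *Under Assumptions 1–4 and A.1,*
$$V^{-1/2}\sqrt N(\hat\theta-\theta^*)\xrightarrow{d}\mathrm N(0,I_k).$$

**Remark 1.** Theorem 2.2 contains Theorem 2.3 of XY. Our Assumption 4 is their Assumption 5, and Appendix A matches the regularity conditions item by item. Their moments of order 2, 4, and 2 for the loss, score, and Hessian are lowered to $1+\delta$, $2+\delta$, and $1+\delta$. Their Lipschitz condition on the score is not used. Neither is their Assumption 4, that the sums of squared cluster sizes are $o(M^2)$, which follows from Step 1 of the proof.

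**Remark 2.** Two hypotheses are worded informally in XY, and we have made them explicit: independence in Assumption 2 holds between sets of units, and $L$ is nonsingular uniformly in $M$. The uniformity is used in their proof. Appendix B shows that the theorem is false with only pairwise independence, or with only $\det L\ne0$ for each $M$. Remark C.1 covers the intermediate independence condition of Yap (2023).

## 3 Variance Estimation

The same law of large numbers handles the usual variance estimators. Let $\mathcal P$ be the set of ordered pairs $(i,j)$ that share a cluster, including those with $i=j$. For fixed symmetric weights $w_{ij}\in[0,2]$, put
$$\hat\Omega_w=\frac1N\sum_{(i,j)\in\mathcal P}w_{ij}R_iR_j\,m_i(\hat\theta)m_j(\hat\theta)',\qquad \Omega_w=\frac1{M\rho}\sum_{(i,j)\in\mathcal P}w_{ij}\,\mathbb E\big[R_iR_j\,m_i(\theta^*)m_j(\theta^*)'\big].$$
With $\hat L=N^{-1}\sum_iR_i\nabla m_i(\hat\theta)$, let $\hat V_w=\hat L^{-1}\hat\Omega_w\hat L^{-1}$ and $V_w=L^{-1}\Omega_wL^{-1}$.

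Unit weights give the estimator of Cameron et al. (2011), which is the usual one-way estimator when the partitions coincide. The weights $w_{ij}=1\{g(i)=g(j)\}+1\{h(i)=h(j)\}$ give the estimator of Davezies et al. (2018), called CGM2 by XY.

**Proposition 3.1.** *Under Assumptions 1–4, A.1, and A.2, $\|\hat V_w-V_w\|=o_p(\lambda_{\min}(V))$. For the one-way estimator under one-way clustering, and for CGM2 in general, $V_w\ge V$ and $V_w^{-1/2}\hat V_wV_w^{-1/2}\xrightarrow{p}I_k$.*

This includes Theorem 2.1(2) of XY. It is not needed for Theorem 2.2.

## 4 Conclusion

Asymptotic normality under clustered sampling and assignment follows from two elementary inequalities with a common source. The partitions enter only through two numbers: how many pairs of units share a cluster, and the largest number of neighbors of one unit. This is why one-way and two-way clustering need neither different proofs nor different moment conditions.

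## Appendix A. Notation and Regularity Conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\iota=\sqrt{-1}$. Matrix inequalities are in the positive semidefinite order. The constant $C$ may change from line to line but does not depend on $i$ or $M$. Conditions on derivatives refer to the interior of $\Theta$.

Let $\mathcal N_i$ be the set of units sharing a cluster with $i$, including $i$ itself, and let
$$D=\max_i|\mathcal N_i|,\qquad K=|\mathcal P|=\sum_i|\mathcal N_i|.$$

**Assumption A.1.** There are $\delta\in(0,1]$, $\epsilon_0>0$, and a function $\omega$ with $\omega(u)\downarrow0$ as $u\downarrow0$, such that the following hold for all $i$ and $M$.

(i) $\Theta$ is a fixed compact set containing the ball of radius $\epsilon_0$ about $\theta^*$, and $q_i$ is twice continuously differentiable on its interior.

(ii) For each $\epsilon>0$, $\liminf_M\inf_{\|\theta-\theta^*\|\ge\epsilon}\{Q(\theta)-Q(\theta^*)\}>0$.

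(iii) $\sup_\theta|q_i(\theta)|$ and $\sup_\theta\|\nabla m_i(\theta)\|$ have $L^{1+\delta}$ norm at most $C$, and $\bar m_i=\sup_\theta\|m_i(\theta)\|$ has $L^{2+\delta}$ norm at most $C$.

(iv) $|q_i(\theta)-q_i(\tilde\theta)|$ and $\|\nabla m_i(\theta)-\nabla m_i(\tilde\theta)\|$ are at most $b_i\,\omega(\|\theta-\tilde\theta\|)$, where $b_i=b_i(W_i)\ge0$ and $\mathbb Eb_i\le C$.

(v) $\|L^{-1}\|\le C$.

**Assumption A.2** (used only in Section 3). $\|m_i(\theta)-m_i(\tilde\theta)\|\le c_i\,\omega(\|\theta-\tilde\theta\|)$, where $c_i=c_i(W_i)\ge0$ and $\mathbb Ec_i^2\le C$.

These conditions follow from either Assumption A.1 (one-way) or Assumption A.3 (two-way) of XY:

| Here | Item in XY |
|---|---|
| A.1(i) | (ii), (iii), (iv) |
| A.1(ii) | (i), identifiable uniqueness |
| A.1(iii) | (v), (vii), (ix) |
| A.1(iv) | (vi), (x) |
| A.1(v) | (xi) |
| A.2 | (xii) |

## Appendix B. Supplementary Examples

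In both examples every unit is sampled, the partitions coincide, and $\Theta=[-2,2]$. The variables $\eta,\varepsilon_1,\varepsilon_2,\dots$ are independent fair signs.

**Example B.1 (pairwise independence is too weak).** Take clusters $\{2g-1,2g\}$ with $X_{2g-1}=\varepsilon_g$ and $X_{2g}=\eta\varepsilon_g$, and let $q_i(\theta)=(X_i-\theta)^2/2$. The $X_i$ are pairwise independent, and all other assumptions hold with $\theta^*=0$ and $V=1$. Yet $\hat\theta=(1+\eta)\sum_g\varepsilon_g/M$ is zero with probability at least $1/2$.

**Example B.2 (nonsingularity must be uniform).** Take singleton clusters, $X_i=\varepsilon_i$, and $q_i(\theta)=\theta^4/4+\theta^2/(2M)-X_i\theta$. Then $\theta^*=0$, $\Omega=1$, and $L=1/M\neq0$, and every assumption except A.1(v) holds. Yet $V^{-1/2}\sqrt N\,\hat\theta=\hat\theta/\sqrt M\to0$.

## Appendix C. Proofs

### C.1 Proofs for Section 2

Let $U_1,\dots,U_n$ be real random variables with mean zero. Suppose that each $U_i$ is independent of $(U_j)_{j\notin\mathcal A_i}$ for some index set $\mathcal A_i$. Put $S=\sum_iU_i$ and $T_i=\sum_{j\in\mathcal A_i}U_j$. Then $\mathbb E[U_if(S-T_i)]=0$, so
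$$\mathbb E[Sf(S)]=\sum_i\mathbb E\big[U_i\{f(S)-f(S-T_i)\}\big] \tag{C.1}$$
whenever the expectations exist. Both lemmas apply this identity. Throughout, $\delta\in(0,1]$.

**Lemma C.1.** *If $|\mathcal A_i|\le d$ and $\|U_i\|_{1+\delta}\le\beta$ for all $i$, then $\mathbb E|S/n|^{1+\delta}\le2\beta^{1+\delta}(d/n)^\delta$.*

**Proof:** The function $f(x)=|x|^\delta\operatorname{sgn}(x)$ satisfies $|f(x)-f(y)|\le2|x-y|^\delta$. By (C.1), Hölder's inequality, and $\|T_i\|_{1+\delta}\le d\beta$,
$$\mathbb E|S|^{1+\delta}\le2\sum_i\mathbb E\big[|U_i|\,|T_i|^\delta\big]\le2n\beta(d\beta)^\delta.\qquad\blacksquare$$

**Lemma C.2.** *Assume (1). For $i=1,\dots,M$, let $U_i$ be a real function of $(R_i,W_i)$ with mean zero and $\|U_i\|_{2+\delta}\le\beta$. Then, with $\sigma^2=\mathbb ES^2$,*
$$\big|\mathbb Ee^{\iota S}-e^{-\sigma^2/2}\big|\le2K D^\delta\beta^{2+\delta}.$$

**Proof:** By (1), we may use (C.1) with $\mathcal A_i=\mathcal N_i$. Taking $f(x)=x$ gives $\sigma^2=\sum_{(i,j)\in\mathcal P}\mathbb E[U_iU_j]$. Let $\varphi(t)=\mathbb Ee^{\iota tS}$ for $t\in[0,1]$. Taking $f(x)=\iota e^{\iota tx}$ and writing $f(S)-f(S-T_i)=T_i\int_0^1f'(S-uT_i)\,du$ gives
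$$\varphi'(t)=-t\sum_{(i,j)\in\mathcal P}\int_0^1\mathbb E\big[U_iU_je^{\iota t(S-uT_i)}\big]\,du. \tag{C.2}$$

Fix $(i,j)$ and $u$, and set
$$S_0=\sum_{l\notin\mathcal N_i\cup\mathcal N_j}U_l,\qquad \Gamma=\sum_{l\in\mathcal N_i\cup\mathcal N_j}|U_l|.$$
By (1), $S_0$ is independent of $U_iU_j$. Hence
$$\mathbb E\big[U_iU_je^{\iota t(S-uT_i)}\big]-\mathbb E[U_iU_j]\,\varphi(t)=\mathbb E\big[U_iU_j\big(e^{\iota t(S-uT_i)}-e^{\iota tS_0}\big)\big]-\mathbb E[U_iU_j]\,\mathbb E\big[e^{\iota tS}-e^{\iota tS_0}\big].$$
Both $S-uT_i$ and $S$ lie within $\Gamma$ of $S_0$. Each difference of exponentials therefore has modulus at most $\min(2,\Gamma)\le2(\Gamma/2)^\delta$. Since $\|\Gamma/2\|_{2+\delta}\le D\beta$, Hölder's inequality bounds each term on the right by $2\beta^2(D\beta)^\delta$.

Summing over the $K$ pairs in (C.2) yields $|\varphi'(t)+\sigma^2t\varphi(t)|\le4tKD^\delta\beta^{2+\delta}$. The lemma follows because
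$$\varphi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-t^2)/2}\{\varphi'(t)+\sigma^2t\varphi(t)\}\,dt.\qquad\blacksquare$$

**Proof of Theorem 2.2:** Let $\hat Q(\theta)=(M\rho)^{-1}\sum_iR_iq_i(\theta)$ and $B=(M\rho)^{-1}\sum_iR_ib_i$. Then $\hat\theta$ minimizes $\hat Q$. By Assumptions 1 and 3, $1/\rho\le C$, $\mathbb E\hat Q=Q$, and $\mathbb EB\le C$.

*Step 1: orders of magnitude.* Since $|\mathcal N_i|\le M^G_{g(i)}+M^H_{h(i)}$, Assumption 4 gives $K\le C\lambda$ and $D^2=o(\lambda)$. By (1), $M\Omega$ is a sum of $K$ bounded covariance terms, so $\lambda\le M\|\Omega\|\le CK$. All eigenvalues of $\Omega$ thus lie between $K/(CM)$ and $CK/M$. The same is true of $V$, because $L$ is symmetric and $\|L\|,\|L^{-1}\|\le C$. Using also $K\le MD$, we obtain
$$\|V^{1/2}\|\le C\sqrt{K/M},\qquad\|V^{-1/2}\|\le C\sqrt{M/K},\qquad\frac DM\le\frac{D^2}K\to0. \tag{C.3}$$

Now apply Lemma C.1, with $n=M$ and $d=D$, to the centered versions of $R_i/\rho$, of $R_iq_i(\theta)/\rho$ for fixed $\theta$, and of the entries of $R_i\nabla m_i(\theta^*)/\rho$. This gives
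$$\frac N{M\rho}\to1,\qquad\hat Q(\theta)-Q(\theta)\to0,\qquad\nabla^2\hat Q(\theta^*)-L\to0\qquad\text{in }L^1. \tag{C.4}$$

*Step 2: consistency.* Let $F$ be a finite $\epsilon$-net of $\Theta$. By A.1(iv),
$$\sup_\Theta|\hat Q-Q|\le\sum_{\theta\in F}|\hat Q(\theta)-Q(\theta)|+(B+\mathbb EB)\,\omega(\epsilon).$$
Take expectations, let $M\to\infty$, and then let $\epsilon\to0$. By (C.4), the supremum is $o_p(1)$. Since $Q(\hat\theta)-Q(\theta^*)\le2\sup_\Theta|\hat Q-Q|$, A.1(ii) gives $\hat\theta-\theta^*\xrightarrow{p}0$.

*Step 3: the score.* The point $\theta^*$ is an interior minimizer of $Q$, and the envelopes $\bar m_i$ allow differentiation under the expectation. Hence $\mathbb E\nabla\hat Q(\theta^*)=\nabla Q(\theta^*)=0$. The vector
$$Z=-V^{-1/2}L^{-1}\sqrt{M\rho}\;\nabla\hat Q(\theta^*)$$
therefore has mean zero and variance $I_k$. For fixed $a\in\mathbb R^k$, we have $a'Z=\sum_iU_i$ with
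$$U_i=-(M\rho)^{-1/2}\,a'V^{-1/2}L^{-1}\big\{R_im_i(\theta^*)-\mathbb E[R_im_i(\theta^*)]\big\}.$$
By (C.3), $\|U_i\|_{2+\delta}\le C\|a\|K^{-1/2}$. Lemma C.2 then gives
$$\big|\mathbb Ee^{\iota a'Z}-e^{-\|a\|^2/2}\big|\le C\|a\|^{2+\delta}\,(D^2/K)^{\delta/2}\to0.$$
By Lévy's continuity theorem, $Z\xrightarrow{d}\mathrm N(0,I_k)$.

*Step 4: linearization.* With probability tending to one, $\|\hat\theta-\theta^*\|<\epsilon_0$. On this event,
$$0=\nabla\hat Q(\hat\theta)=\nabla\hat Q(\theta^*)+\bar L(\hat\theta-\theta^*),$$
where $\bar L$ is the average of $\nabla^2\hat Q$ over the segment from $\theta^*$ to $\hat\theta$. For every $\theta$ on that segment, A.1(iv), (C.4), and Step 2 give
$$\|\nabla^2\hat Q(\theta)-L\|\le\|\nabla^2\hat Q(\theta^*)-L\|+B\,\omega(\|\hat\theta-\theta^*\|)=o_p(1). \tag{C.5}$$
By A.1(v), $\bar L$ is invertible with probability tending to one, and $\bar L^{-1}L\xrightarrow{p}I_k$. Solving for $\hat\theta-\theta^*$,
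$$V^{-1/2}\sqrt N(\hat\theta-\theta^*)=\sqrt{\frac N{M\rho}}\;\Big\{I_k+V^{-1/2}(\bar L^{-1}L-I_k)V^{1/2}\Big\}Z.$$
By (C.3), $\|V^{-1/2}\|\,\|V^{1/2}\|\le C$, so the matrix in braces tends to $I_k$ in probability. The theorem follows from (C.4), Step 3, and Slutsky's lemma. $\blacksquare$

**Proof of Theorem 2.1:** Here $\lambda\ge M/C$, so Assumption 4 holds and Theorem 2.2 applies. $\blacksquare$

**Remark C.1.** In place of (1), Assumption 1 of Yap (2023) asks for two weaker properties:

(a) Each unit is independent of the collection of units outside its neighborhood.

(b) For $(i,j)$ and $(i',j')$ in $\mathcal P$ with $\{i,j\}$ and $\{i',j'\}$ separated, the products $U_iU_j$ and $U_{i'}U_{j'}$ are uncorrelated.

Under the fourth moments assumed by XY, Theorem 2.2 also holds if we have only (a) for $(R_i,W_i)$ and (b) for the $U_i$ of Step 3. Only the estimate following (C.2) uses more than (a), and it can be replaced by the variance argument of Ross (2011) and Yap (2023).

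To do so, let $\beta=\max_i\|U_i\|_4$ and $\hat\sigma^2=\sum_{\mathcal P}U_iU_j$. Replacing $S-uT_i$ by $S$ in (C.2) costs at most $KD\beta^3$. For each $(i,j)$, at most $2\cdot2D\cdot D=4D^2$ pairs in $\mathcal P$ have a member in $\mathcal N_i\cup\mathcal N_j$. So (b) gives $\mathbb V[\hat\sigma^2]\le4KD^2\beta^4$, and
$$|\varphi'(t)+\sigma^2t\varphi(t)|\le KD\beta^3+\mathbb E|\hat\sigma^2-\sigma^2|\le KD\beta^3+2\sqrt K\,D\beta^2.$$
In Step 3 we have $\beta=O(K^{-1/2})$, so the right side is $O(D/\sqrt K)\to0$.

### C.2 Proofs for Section 3

**Proof of Proposition 3.1:** Let $J(\theta)=K^{-1}\sum_{\mathcal P}w_{ij}R_iR_jm_i(\theta)m_j(\theta)'$. By (1), the summand for $(i,j)$ is independent of the collection of summands with both indices outside $\mathcal N_i\cup\mathcal N_j$. This collection omits at most $4D^2$ pairs. Apply Lemma C.1 to the centered entries with $n=K$, $d=4D^2$, and $\delta/2$ in place of $\delta$. By (C.3), $J(\theta^*)-\mathbb EJ(\theta^*)=o_p(1)$.

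By Assumption A.2 and consistency,
$$\|J(\hat\theta)-J(\theta^*)\|\le\omega(\|\hat\theta-\theta^*\|)\,\frac2K\sum_{(i,j)\in\mathcal P}(c_i\bar m_j+\bar m_ic_j)=o_p(1),$$
since the average has bounded expectation by the Cauchy–Schwarz inequality.

Now $\hat\Omega_w=(K/N)J(\hat\theta)$ and $\Omega_w=K(M\rho)^{-1}\mathbb EJ(\theta^*)$, with $\|\mathbb EJ(\theta^*)\|\le C$. Also, $N/(M\rho)\xrightarrow{p}1$ and $\hat L-L=o_p(1)$ by (C.4) and (C.5). Hence $\hat V_w-V_w=o_p(K/M)$, which is the first claim by (C.3).

For the second claim, it remains to check that $\Omega_w\ge\Omega$. Let $s^G_g$, $s^H_h$, and $s_{gh}$ be the sums of $R_im_i(\theta^*)$ over cluster $g$, cluster $h$, and their intersection. By inclusion–exclusion,
$$M\rho\,\Omega=\sum_g\mathbb V[s^G_g]+\sum_h\mathbb V[s^H_h]-\sum_{g,h}\mathbb V[s_{gh}]\le\sum_g\mathbb E\big[s^G_g(s^G_g)'\big]+\sum_h\mathbb E\big[s^H_h(s^H_h)'\big].$$
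The right side is $M\rho\,\Omega_w$ for CGM2. In the one-way case, $M\rho\,\Omega=\sum_g\mathbb V[s^G_g]\le\sum_g\mathbb E[s^G_g(s^G_g)']=M\rho\,\Omega_w$. $\blacksquare$

## References

Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica* 88, 265–296.

Abadie, A., S. Athey, G. W. Imbens, and J. M. Wooldridge (2023). When should you adjust standard errors for clustering? *Quarterly Journal of Economics* 138, 1–35.

Barbour, A. D., M. Karoński, and A. Ruciński (1989). A central limit theorem for decomposable random variables with applications to random graphs. *Journal of Combinatorial Theory, Series B* 47, 125–145.

Barbour, A. D., N. Ross, and Y. Wen (2018). Central moment inequalities using Stein's method. arXiv:1802.10225.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Annals of Probability* 10, 1047–1050.

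Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011). Robust inference with multiway clustering. *Journal of Business & Economic Statistics* 29, 238–249.

Chen, L. H. Y., and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32, 1985–2028.

Davezies, L., X. D'Haultfœuille, and Y. Guyonvarch (2018). Asymptotic results under multiway clustering. arXiv:1807.07925.

Ding, P., L. Lei, Z. Zhang, and W. Zhou (2026). Two routes to validity: Nonstandard standard errors are more robust than we think. arXiv:2612.17969.

Eichelsbacher, P., and B. Rednoß (2023). Kolmogorov bounds for decomposable random variables and subgraph counting by the Stein–Tikhomirov method. *Bernoulli* 29. Numbering as in arXiv:2107.03775.

Gallant, A. R., and H. White (1988). *A Unified Theory of Estimation and Inference for Nonlinear Dynamic Models*. Blackwell.

Hansen, B. E., and S. Lee (2019). Asymptotic theory for clustered samples. *Journal of Econometrics* 210, 268–290.

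Jenish, N., and I. R. Prucha (2009). Central limit theorems and uniform laws of large numbers for arrays of random fields. *Journal of Econometrics* 150, 86–98.

Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. *Econometrica* 59, 1161–1167.

Ross, N. (2011). Fundamentals of Stein's method. *Probability Surveys* 8, 210–293.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2, 583–602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25, 790–809.

Vershynin, R. (n.d.). Graduate probability lecture notes, Lecture 37. University of California, Irvine. https://www.math.uci.edu/~rvershyn/teaching/probability-PhD/lecture37.pdf.

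von Bahr, B., and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Xu, R., and L. Yap (2024). Clustering with potential multidimensionality: Inference and practice. arXiv:2411.13372.

Yap, L. (2023). Asymptotic theory for two-way clustering. arXiv:2301.03805, version of June 2024.
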